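# Causal Discovery Does Not Need a Super-Structure: The Complexity of the Fine-Grained Oracle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery is known to be fixed-parameter tractable when an expert supplies a super-structure with small edge-cuts. We determine its complexity for *every* super-structure, up to a polynomial, and show that an algorithm can attain this complexity without seeing the super-structure. We work in the fine-grained oracle model, where a query tests an independence under one assignment of the conditioning set.

Our contributions are (i) a polynomial-time computable graph parameter $\tau$ that captures the size of d-separating sets within a factor of 3, (ii) lower bounds exponential in $\tau(G)$ for each super-structure $G$, which hold for randomized algorithms and for deterministic algorithms with access to exact expectations, and (iii) an algorithm that receives only a number $k$ and learns every $n$-variable causal graph whose skeleton has $\tau\le k$ in time $(B+1)^k n^{O(1)}$, where $B$ is the domain size.

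The algorithm assumes a strictly positive distribution, and the lower bounds assume $B\ge3$.

## 1 Introduction

A *causal graph* records the direct causes of each variable in a system. Constraint-based methods such as the PC algorithm [Spirtes *et al.*, 2000] reconstruct it, up to Markov equivalence, from conditional independencies. Their analysis usually counts independence tests. This hides a large cost, since a test with $k$ conditioning variables over a domain of size $B$ concerns $B^k$ conditional distributions.

Ganian, Korchemna and Szeider [2024] made this cost explicit in the *fine-grained oracle model*, where each assignment of the conditioning set takes a separate query. Their route to tractability is expert knowledge in the form of a *super-structure*, an undirected graph that contains the hidden skeleton. They proved that causal discovery is fixed-parameter tractable in $\lambda$ if any two variables of the given super-structure can be separated by deleting $\lambda$ edges.

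That condition is only sufficient, and the accompanying lower bounds concern particular graph families and algorithms that examine all assignments of each test. We therefore study three questions.

**Q1** *Which graph parameter governs the size of the d-separating sets that a super-structure permits?* A full answer needs upper and lower bounds for every graph.

**Q2** *Can large independence tests be avoided?* An algorithm might inspect only a few assignments, sample them at random, or use other statistics altogether.

**Q3** *How much of the super-structure does an efficient algorithm need to know?* Few experts can name a sparse graph that certainly contains every causal relationship.

### 1.1 Results

**Addressing Q1:** We introduce the *fence number* $\tau$, which counts the endpoints of a suitable edge-cut. For each pair of variables, it determines the worst-case size of a smallest d-separating set within a factor of 3 (Theorem 3). It follows that many edge-disjoint paths force a large d-separating set in some orientation (Corollary 4), which answers the closing question of Ganian *et al.* These results are in Section 3.

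**Addressing Q2:** Take any two causal graphs that differ in one arc, and suppose that every independence test that distinguishes them has at least $k$ conditioning variables. For $B\ge3$, a deterministic algorithm needs $(B-1)^k$ queries to distinguish them, even if it may ask for the exact expectation of any function of the variables (Theorem 8). For the pairs built in Section 3, we also prove an exponential bound for randomized algorithms in the fine-grained model (Theorem 9). Theorem 8 has no exponential analogue for binary variables (Observation 10). These results are in Section 4.

**Addressing Q3:** Our main result is that one number suffices. Given only an upper bound $k$ on the fence number of the *hidden* skeleton, we compute the Markov equivalence class in time $(B+1)^k n^{O(1)}$ (Theorem 14). For the edge-cut parameter $\lambda$ of the hidden skeleton, not even a bound is needed (Corollary 15).

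For $B\ge3$ and every super-structure $G$, this algorithm is within a polynomial of the best algorithm that knows $G$. In particular, a class of super-structures admits polynomial-time causal discovery if and only if its fence numbers are $O(\log n)$ (Theorem 16). No complexity assumption is involved. These results are in Section 5.

### 1.2 Related Work

The closest work is that of Ganian *et al.* [2024]. Fences refine the edge-cuts in their Lemma 2, and our Theorem 3(a) is a variant of that lemma.

Algorithms that minimize the number of tests include MARVEL [Mokhtarian *et al.*, 2021] and that of Franquesa Monés *et al.* [2026]. They treat tests with large conditioning sets as single steps. We borrow MARVEL's strategy of removing one variable at a time. Test 2 in Lemma 13 is close to its removability test and to the method of Margaritis and Thrun [1999].

For Markov networks, Korhonen *et al.* [2024] show that pairwise connectivity determines the necessary size of conditioning sets. They also show that $n^{\Omega(k)}$ tests with small conditioning sets are needed on some chordal graphs of degree $2k$. Chordal networks are also causal graph models, so Theorem 14 is out of reach for algorithms that examine all assignments of each test. Gaitonde *et al.* [2024] avoid a similar barrier for Markov networks by observing Glauber dynamics. Our Lemma 11 adapts the hybrid argument for finding relevant variables [Blum *et al.*, 1995].

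Wienöbst and Liśkiewicz [2020] and Kocaoglu [2023] describe what small tests reveal, and the variable $W$ in Lemma 5 corresponds to an arc-exclusion rule of the former. Our expectation queries are statistical queries [Kearns, 1998] with zero tolerance. Ranks have been related to separation for Gaussian models [Sullivant *et al.*, 2010] and, under additional rank assumptions, for discrete ones [Chen *et al.*, 2024]. Bounding a rank by copying values along disjoint paths is familiar from tensor networks [Cui *et al.*, 2016].

## 2 Preliminaries

A *causal graph* $D$ is a directed acyclic graph on $n$ variables, each with a domain of fixed size $B\ge2$. Its skeleton is $\underline D$, and a *super-structure* is a supergraph of $\underline D$ on the same variables. The *family* of $Z$ consists of $Z$ and its parents $\mathrm{pa}(Z)$. The set $\mathrm{An}(A)$ of ancestors of $A$ includes $A$. The *moral graph* joins any two variables that lie in a common family.

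**Conditional Independence and d-Separation.** A *statement* $(U,V\mid S)$ consists of two distinct variables and a set $S$ containing neither. Its *order* is $|S|$. It *holds* in $D$, or $S$ *d-separates* $U$ from $V$, if $S$ separates them in the moral graph of $D[\mathrm{An}(\{U,V\}\cup S)]$ [Lauritzen *et al.*, 1990]. Equivalently, no $U$–$V$ walk is *open*, that is, has all its colliders in $S$ and all its non-colliders outside $S$.

Two causal graphs are *Markov equivalent* if the same statements hold in them. This is the case exactly when they have the same skeleton and v-structures [Verma and Pearl, 1990]. An arc $X\to Y$ is *covered* if $\mathrm{pa}(Y)=\mathrm{pa}(X)\cup\{X\}$. Reversing a covered arc gives a Markov equivalent causal graph [Chickering, 1995].

A parameter vector $\theta$ for $D$ consists of one conditional probability table $\theta_Z$ per variable, and $P_\theta$ is their product. This distribution is *faithful* to $D$ if its conditional independencies are exactly those given by d-separation. For every $D$ and $B\ge2$, almost all $\theta$ give a faithful distribution [Meek, 1995]. Under faithfulness, two sets are independent given $S$ as soon as all pairs between them are. Marginalizing a sink $Y$ gives a distribution faithful to $D-Y$.

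Unless stated otherwise, input distributions are faithful to the hidden graph and strictly positive. We write $E[f;s]$ for the expectation of $f$ times the indicator of the assignment $s$.

**Oracles.** A *fine-grained query* asks whether $U$ and $V$ are independent under one assignment of $S$. A *complete test* makes all $B^{|S|}$ such queries. An *expectation query* returns the exact expectation of an arbitrary real function of the variables. One fine-grained query can be simulated by $B^2$ expectation queries.

## 3 Characterizing Small d-Separating Sets by Fences

Let $X\neq Y$ be vertices of a graph $G$, and let $G_0$ be $G$ without the edge $XY$, if that edge is present. A *fence* for $(X,Y)$ is a set $T$, containing neither $X$ nor $Y$, such that every $X$–$Y$ path in $G_0$ has an edge with both ends in $T\cup\{Y\}$. For example, the neighbors of $Y$ in $G_0$ form a fence.

Let $\tau_G(X,Y)$ be the size of a smallest fence. The *fence number* $\tau(G)$ is the maximum of $\tau_G(X,Y)$ over all ordered pairs of **adjacent** vertices. It does not increase when passing to subgraphs.

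Let $\Gamma$ arise from $G_0$ by joining any two vertices other than $Y$ that have a common neighbor outside $\{X,Y\}$.

**Lemma 1.** *The fences for $(X,Y)$ are exactly the $X$–$Y$ vertex separators of $\Gamma$. Hence $\tau(G)$ is computable in polynomial time.*

*Proof.* An $X$–$Y$ path in $\Gamma-T$ expands to a walk in $G_0$ with no edge inside $T\cup\{Y\}$, and this walk contains an $X$–$Y$ path. Conversely, take an $X$–$Y$ path in $G_0$ with no such edge. Skipping its vertices in $T$ gives a path in $\Gamma-T$. □

Suppose that any two vertices of $G$ can be separated by deleting $\lambda$ edges. Then $\tau(G)\le2\lambda^2$. To see this, take the $X$-side of a minimum $X$–$Y$ cut. For each cut edge $XW$ with $W\ne Y$, add the $W$-side of a minimum $W$–$Y$ cut. At most $\lambda^2$ edges of $G_0$ leave the union, and none touches $X$. Their ends other than $Y$ form a fence.

There is no converse bound, since subdividing every edge of an arbitrary graph twice gives fence number at most 2.

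**Lemma 2.** *Let $Y$ be a sink of $D$, let $\underline D\subseteq G$, and let $T$ be a fence for $(X,Y)$ in $G$. Then $T$ meets every path from $X$ to $\mathrm{pa}(Y)\setminus\{X\}$ in the moral graph of $D-Y$.*

*Proof.* Otherwise, take a shortest such path that avoids $T$. None of its edges joins two parents of $X$, as the path could then be shortened. So each edge is an arc or joins two parents of a variable outside $\{X,Y\}$. Appending $Y$ gives an $X$–$Y$ path in $\Gamma-T$, contradicting Lemma 1. □

**Theorem 3.** *Let $t=\tau_G(X,Y)$.*

(a) *If $\underline D\subseteq G_0$ and $Y\notin\mathrm{An}(X)$, then $T\cap\mathrm{An}(\{X,Y\})$ d-separates $X$ from $Y$ for every fence $T$.*

(b) *If $t\ge1$, there is a causal graph $D$ with $\underline D\subseteq G_0$ in which $X$ and all other non-isolated variables are ancestors of $Y$, and every set that d-separates $X$ from $Y$ has size at least $t/3$.*

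*Proof.* For (a), note that $Y$ is a sink of $D_1=D[\mathrm{An}(\{X,Y\})]$. Follow an $X$–$Y$ path in the moral graph of $D_1$ up to its first parent of $Y$. This part lies in the moral graph of $D_1-Y$, so it meets $T$ by Lemma 2.

For (b), Menger's theorem gives $t$ paths from $X$ to $Y$ in $\Gamma$ with disjoint interiors $I_1,\dots,I_t$. Expanding and shortening the $i$-th one gives an $X$–$Y$ path $H_i$ in $G_0$, each of whose edges has an end in $I_i\cup\{X\}$. Let $H$ be the union of the $H_i$. We say that a vertex of $I_i$ *claims* its neighbors on $H_i$. Each vertex claims at most two others.

We order the vertices of $H$, starting with $X$. Let $K$ be the set of vertices not yet placed. Initially $H[K]$ is connected and contains $Y$. While $|K|\ge2$, we place next a vertex other than $Y$ that is not a cut vertex of $H[K]$ and is claimed by at most two vertices of $K$.

Such a vertex exists. By considering leaf blocks, we find a block of $H[K]$ with a vertex $C$ such that no other vertex of the block is $Y$ or a cut vertex. Let the block have $b$ vertices. Those other than $C$ have all their neighbors from $K$ inside the block. If each were claimed by three vertices of $K$, then $b\ge4$ and $3(b-1)\le2b$, which is impossible.

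Let $D$ orient $H$ along this order, leaving all other variables isolated. Every vertex of $H$ except $Y$ has a later neighbor and is therefore an ancestor of $Y$. Skipping the colliders of $H_i$ gives a path in the moral graph. So any set that d-separates $X$ from $Y$ contains an inner non-collider $Z$ of $H_i$.

Such a $Z$ has a later neighbor on $H_i$. Hence either $Z\in I_i$, or a later vertex of $I_i$ claims $Z$. For a fixed $Z$, this happens for at most three indices $i$. □

**Corollary 4.** *If non-adjacent vertices $X,Y$ of $G$ are joined by $\lambda$ edge-disjoint paths, then $G$ has an acyclic orientation in which every set that d-separates them has size at least $(\sqrt{2\lambda}-1)/3$.*

*Proof.* A fence of size $t$ spans at least $\lambda$ edges together with $Y$, so $\binom{t+1}2\ge\lambda$. Extend the graph of Theorem 3(b) to an acyclic orientation of $G$. Adding arcs preserves open walks. □

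## 4 Limits of Tractability for Arbitrary Algorithms

An *arc pair* consists of causal graphs $D$ and $D'$, where $D'$ arises from $D$ by adding an arc $X\to Y$. A statement is *critical* if it holds in $D$ and fails in $D'$. The *order* of the pair is the least order of a critical statement. A pair of order $k$ can be distinguished by $B^k$ fine-grained queries, and we show that little can be saved. In this section, parents and ancestors refer to $D$ unless $D'$ is named.

Fix a critical statement $(U,V\mid S)$. Let $A$ and $A'$ be the ancestors of $\{U,V\}\cup S$ in $D$ and $D'$. Let $M$ and $M'$ be the moral graphs of $D[A]$ and $D'[A']$. We have $Y\in A$, since otherwise $M=M'$, and so $A'=A\cup\mathrm{An}(X)$.

The family $F$ of $Y$ in $D$ is a clique of $M$. Let $R$ consist of $S$ together with the component of $M-S$ that meets $F$, if there is one.

**Lemma 5.** *After possibly exchanging $U$ and $V$, the following hold.*

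(a) *$M'-R$ contains a $U$–$X$ path and, unless $V\in R$, a $V$–$X$ path.*

(b) *$D$ has a directed path avoiding $R$ from some $W\in A$ to $X$. If $X\in A$, then $W=X$ and $V\in R$.*

(c) *Let $M_0$ be the moral graph of $D[\mathrm{An}(\{W,Y\})]$. If a set $S'\subseteq R$ of vertices of $M_0-Y$ meets all paths from $\mathrm{pa}(Y)$ to $S$ in $M_0-Y$, then $(W,Y\mid S')$ is critical.*

*Proof.* Suppose that $X\in A$. Then $M'$ arises from $M$ by joining $X$ to $F$. The new edges must connect the components of $U$ and $V$ in $M-S$. So one of these components contains $X$ and the other is $R\setminus S$. This gives (a) and (b).

Suppose that $X\notin A$, and put $J=A'\setminus A$. Each variable of $J$ has a directed path to $X$ inside $J$. Consider a component of $M-S$ that contains $U$ or $V$ and avoids $R$. At least one exists, say that of $U$.

A $U$–$V$ path in $M'-S$ leaves such a component by an edge that is not in $M$. Let $W$ be the end of this edge inside the component. The edge lies in the $D'$-family of $Y$ or of a variable in $J$. The first case is impossible because $W\notin F\cup\{X\}$. So $W$ has a child in $J$, which gives (a) and (b).

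For (c), $Y$ is not an ancestor of $X$, and hence not of $W$. Its neighbors in $M_0$ are therefore its parents. A path from a parent to $W$ in $M_0\subseteq M$ must meet $S$ before leaving $R$. So $S'$ separates $W$ from $Y$ in $M_0$, and the statement holds in $D$. In $D'$, the path from (b) followed by $X\to Y$ is open. □

In (c) we may take for $S'$ the part of $S$ in $M_0-Y$. Consequently, **if $X\in\mathrm{An}(Y)$, the order of the pair is the size of a smallest set that d-separates $X$ from $Y$ in $D$.**

**Lemma 6.** *If the pair has order $k$, then $M'$ contains disjoint paths $L,Q_1,\dots,Q_k$ with the following properties. The path $L$ joins $U$ to $V$ and avoids $S$. Each $Q_i$ starts in $F$ and meets $S$ exactly in its last vertex.*

*Proof.* Paths in $M_0-Y$ that start in $\mathrm{pa}(Y)$ and stop at their first vertex in $S$ lie in $R$. By Lemma 5(c), fewer than $k$ vertices cannot meet all of them. Menger's theorem gives $k$ disjoint such paths.

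Add a shortest directed path in $D$ from $Y$ to $S\cup\{U,V\}$. It lies in $R$, so it ends in $S$ or in $V$. It is disjoint from the other paths because $M_0-Y$ contains no descendant of $Y$.

If $V\notin R$, take $L$ inside $M'-R$ by Lemma 5(a), and discard any one of the $k+1$ paths.

If $V\in R$, follow a path in $R\setminus S$ from $V$ toward $F$, until it first meets $F$ or one of the $k+1$ paths. If it meets one of the paths, continue backward along that path to $F$ and discard that path. Otherwise discard any path. Now step from $F$ to $X$ and continue to $U$ inside $M'-R$. This gives $L$. A path ending in $V$ is always the discarded one, so the remaining paths end in $S$. □

A *perturbation* is a real function $g$ of the values of $F\cup\{X\}$ that sums to zero over the values of $Y$. Let $P_{\theta,g}$ be the product obtained from $P_\theta$ by replacing $\theta_Y$ with $\theta_Y+g$. It is affine in $g$. For positive $\theta$ and small $g$, it is a positive distribution that factorizes according to $D'$.

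Let $m=B-1\ge2$ and write the domain as $\{0,1,\dots,m\}$. Put $\alpha(1)=1$, $\alpha(2)=-1$, and $\alpha=0$ elsewhere. For an assignment $s$ of $S$, define
$$\Delta_s(\theta,g)=E[1;s]\,E[\alpha(U)\alpha(V);s]-E[\alpha(U);s]\,E[\alpha(V);s],$$
with expectations taken under $P_{\theta,g}$. This is a polynomial, and a non-zero value shows that $U$ and $V$ are dependent under $s$. Let $\Lambda_\theta$ be the part of the map $g\mapsto(\Delta_s(\theta,g))_s$ that is linear in $g$.

To bound the rank of $\Lambda_\theta$, we use special parameters. Given disjoint paths, call an assignment of a family *clean* if it avoids $0$ and gives equal values to the ends of each path edge inside the family. In the *copy network* $\theta^*$, a variable takes a non-zero value with probability $1/m$ if this makes its family clean, and with probability zero otherwise. The remaining mass goes to $0$.

**Lemma 7.** *If the pair has order $k$, then $\Lambda_\theta$ has rank at least $m^k$ for almost all $\theta$.*

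*Proof.* The minors of $\Lambda_\theta$ are polynomials in $\theta$, so one example suffices. Take the copy network for the paths of Lemma 6.

Let $s$ avoid $0$. It extends to an assignment in which all families are clean, so $P_{\theta^*}(s)>0$. Exchanging the values $1$ and $2$ along $L$ preserves $P_{\theta^*}$. Hence $E[\alpha(U);s]=E[\alpha(V);s]=0$ at $g=0$. Since the statement holds in $D$, also $E[\alpha(U)\alpha(V);s]=0$ there. The $s$-coordinate of $\Lambda_{\theta^*}(g)$ is therefore
$$P_{\theta^*}(s)\sum \alpha(U)\,\alpha(V)\;g\prod_{Z\in A'\setminus\{Y\}}\theta^*_Z,\tag{1}$$
where the sum runs over the assignments of $A'$ that extend $s$.

For $c\in\{1,\dots,m\}^k$, define $g_c$ as follows. When $Y\ne0$, it equals $1$ if $F\cup\{X\}$ is clean and each $Q_i$ starts with the value $c_i$, and it equals $0$ otherwise. When $Y=0$, its value is determined by the zero-sum condition.

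In a non-zero term of (1) for $g_c$, the variables of $\{U,V\}\cup S$ are non-zero. The factor of a non-zero variable vanishes unless its $D'$-family is clean. Passing repeatedly to parents shows that all families in $D'[A']$ are clean. So the assignment is constant along each path, and $\alpha(U)\alpha(V)=1$.

Thus (1) is positive if $s$ assigns $c_i$ to the end of $Q_i$ for every $i$, and it is zero otherwise. Choosing one such $s$ for each $c$ gives a non-singular diagonal submatrix of order $m^k$. □

**Theorem 8.** *Let $B\ge3$ and let $(D,D')$ be an arc pair of order $k$. For almost all $\theta$, the distribution $P_\theta$ is positive, is faithful to $D$, and has the following property. For any collection of fewer than $(B-1)^k$ functions, some positive distribution faithful to $D'$ gives each of them the same expectation as $P_\theta$.*

*Hence every deterministic algorithm that distinguishes $D$ from $D'$ makes at least $(B-1)^k$ expectation queries on $P_\theta$.*

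*Proof.* Almost every $\theta$ is positive, gives a faithful distribution, and satisfies Lemma 7 for all critical statements. The perturbations that preserve the given expectations form a linear space $K$ of codimension less than $m^k$.

For each critical statement, $\Lambda_\theta$ does not vanish on $K$. So some $\Delta_s$ is a non-zero polynomial on $K$. Choose a small $g\in K$ outside the zero sets of these finitely many polynomials. Then $P_{\theta,g}$ violates all critical statements. By continuity, it also violates all statements that fail in $D$. It is therefore faithful to $D'$.

For the last claim, apply this to the functions that the algorithm queries on $P_\theta$. □

A generic perturbation is detected by a single random assignment. Against randomized algorithms, we need one that is visible only under rare assignments.

**Theorem 9.** *Let $B\ge3$. Let $(D,D')$ be an arc pair of order $k$ such that $X$ and all other non-isolated variables of $D$ are ancestors of $Y$. Distinguishing $D$ from $D'$ with error probability at most $1/3$ requires at least $\frac13(B/2)^{k-2}$ fine-grained queries.*

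*Proof.* By the remark after Lemma 5 and Menger's theorem, the moral graph of $D$ has $k$ chordless $X$–$Y$ paths with disjoint interiors $Q_1,\dots,Q_k$. The last vertex $Y_i$ of $Q_i$ is its only parent of $Y$.

Give two domain values the signs $+1$ and $-1$. Call the other values *neutral* and give them sign $0$. Let $h=\prod_i\mathrm{sgn}(Y_i)$ if no parent of $Y$ is neutral, and let $h=0$ otherwise.

Let $\Theta$ be the convex set of parameter vectors in which each table depends only on the following data: which members of the family are neutral, and the product of the signs on each edge of a $Q_i$ inside the family. Almost every $\theta\in\Theta$ is positive and has two further properties.

1. If $(U,V\mid S)$ fails in $D$, then $|\mathrm{sgn}\,U|$ and $|\mathrm{sgn}\,V|$ are dependent under every assignment of $S$.
2. If $S_0$ avoids $Y$ and meets every $Q_i$, then $E[h;s^+]\ne0$ for the assignment $s^+$ that gives sign $+1$ to all of $S_0$.

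Each requirement says that a polynomial is non-zero, so one example in $\Theta$ for each suffices. For the first, take a faithful binary network, with its values renamed so that the dependence occurs under the desired assignment. Spread one value uniformly over the two signed values and the other over the neutral ones.

For the second, take the copy network with $m=2$ and spread $0$ uniformly over the neutral values. It lies in $\Theta$ because the paths are chordless. If $h\ne0$, the families of all proper ancestors of $Y$ are clean. Then every $Q_i$ is constant, and $s^+$ forces $h=1$. This event has positive probability.

Fix such a $\theta$ and a nowhere-zero function $\chi$ on the domain with sum zero. For a small $\varepsilon>0$, put
$$g=\varepsilon\,\chi(Y)\,|\mathrm{sgn}\,X|\,h,\qquad P'=P_{\theta,g}.$$
Property 1 persists in $P'$. Hence $P_\theta$ and $P'$ give the same answers to all queries about non-critical statements.

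Let $(U,V\mid S)$ be critical and put $S_0=S\setminus\{Y\}$. Since $Y$ is a sink, Lemma 5 gives $V=Y$ or $Y\in S$. It also shows that, after deleting $S_0$ from the moral graph, $U$ and $X$ lie in one component while $V$ and $F\setminus S_0$ lie in another. In particular, $S_0$ meets every $Q_i$.

**Claim 1.** *$P'$ violates $(U,V\mid S)$.*

Under $P_\theta$, the two components are independent given $s^+$. Therefore
$$P'(U=a,V=b,Y=y\mid s^+)=p(a)\,q(b,y)+\varepsilon\,p'(a)\,q'(b,y),$$
where, under $P_\theta(\cdot\mid s^+)$,

- $p$ is the law of $U$, and $p'(a)=E[\,|\mathrm{sgn}\,X|\,;U=a]$;
- $q$ is the law of $(V,Y)$, and $q'(b,y)=\chi(y)\,E[h;V=b]$.

If $V=Y$, we omit $b$ and the condition $V=b$.

The vectors $p$ and $p'$ are linearly independent. This is clear if $U=X$. Otherwise it follows from Property 1 for $(U,X\mid S_0\cup\{Y\})$, because $Y$ is independent of $(U,X)$ given $s^+$.

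If $V=Y$, then $q$ is positive, while $q'$ has sum zero and is non-zero by Property 2. If $Y\in S$, the vectors $q'(\cdot,y)$ are non-zero multiples of one vector, while the vectors $q(\cdot,y)$ are not all proportional, by Property 1 for $(V,Y\mid S_0)$. In both cases, the table of $U$ against $V$ has rank two under some assignment of $S$. This proves the claim, so $P'$ is faithful to $D'$.

**Claim 2.** *There are at least $k-2$ variables in $S$ such that $U$ and $V$ are independent under $P'$ for every assignment of $S$ that makes one of them neutral.*

On each $Q_i$, take the last vertex that lies in $S\cup\{U,V\}$. At least $k-2$ of these lie in $S$. Suppose that one of them is neutral. If it is $Y_i$, then $h=0$. Otherwise, flipping all signs after it on $Q_i$ preserves the tables of $\theta$ and negates $h$. Either way, $g$ contributes nothing to the table of $U$ against $V$. This proves the claim.

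Finally, permute the values of each variable independently and uniformly at random. The answers for the permuted $P_\theta$ are given by d-separation in $D$ and do not depend on the permutations. By Claim 2, a fixed query gets a different answer for the permuted $P'$ with probability at most $(2/B)^{k-2}$. For fixed random choices of an algorithm with $r$ queries, the two runs thus differ with probability at most $r(2/B)^{k-2}$. Correctness requires this bound to be at least $1/3$. □

The copy network reserves one value for failure. Without a third value, the conclusion of Theorem 8 collapses.

**Observation 10.** *For $B=2$ and every $k\ge1$, some arc pair of order $k$ can be distinguished with $O(k)$ expectation queries.*

*Proof.* Let $D$ consist of a path $Z_1\to\dots\to Z_{2k}\to Y$ and the arcs $X\to U_i\to Z_{2i-1}$ and $Z_{2i}\leftarrow V_i\to Y$ for $i\le k$. The $U_i$ d-separate $X$ from $Y$, and the $k$ moral paths $X,U_i,Z_{2i-1},V_i,Y$ show that the order is $k$.

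Read off the tables of the $Z_j$ with $O(k)$ queries. Let $u,v$ be assignments of the $U_i$ and $V_i$. The probability of $Z_j=1$ given $u,v$ is an affine function of that of $Z_{j-1}=1$, with coefficients that depend on one entry of $u$ or $v$. Expanding gives
$$P(Z_{2k}=1\mid u,v)=\sum_{j=1}^{2k}\varphi_j(u)\psi_j(v)$$
with known functions $\varphi_j$. In both graphs, the function
$$u\mapsto P(Y=1\mid X=1,u)-P(Y=1\mid X=0,u)$$
therefore lies in the span of $1,\varphi_1,\dots,\varphi_{2k}$. It vanishes exactly when the hidden graph is $D$, and this can be checked at no more than $2k+1$ suitable points. □

## 5 Fixed-Parameter Algorithms without a Super-Structure

Our algorithm runs complete tests only for small conditioning sets. For large sets, it must find an assignment that reveals a dependence, although such assignments may be very rare. The key is to start from a dependence found by a small test and extend its assignment one variable at a time.

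A *link* of a set $A$ of variables is a pair in $A$ that is dependent under some assignment of the rest of $A$.

**Lemma 11.** *Let $(L,S,R)$ partition $A$. Suppose we are given $U\in L$, $V\in R$, and an assignment of $S$ under which they are dependent. Then a link of $A$ between $L$ and $R$ can be found with at most $2Bn$ fine-grained queries.*

*Proof.* We maintain $U\in L$, $V\in R$, and a partial assignment $t$ under which they are dependent. Let $Z\in A\setminus\{U,V\}$ be unassigned. By symmetry, assume that $Z\in L$.

Query $U,V$ under $(t,z)$ for every value $z$ of $Z$. Query $Z,V$ under $(t,u)$ for every value $u$ of $U$. By positivity, all probabilities $P(v\mid t,u,z)$ are defined. If every answer were "independent", they would depend on neither $u$ nor $z$, so $U$ and $V$ would be independent under $t$.

Some query therefore reveals a dependence between $L$ and $R$ with one more variable assigned. We repeat until only two variables are unassigned. □

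A *split* of $A$ is a partition $(L,S,R)$ such that $L$ and $R$ are independent given $S$. Its *order* is $|S|$. No link of $A$ joins the two sides of a split.

**Lemma 12.** *Given $A$, distinct $U,V\in A$, and $k$, one can in time $B^kn^{O(1)}$ find a split of $A$ of order at most $k$ with $U\in L$ and $V\in R$, or conclude that none exists.*

*Proof.* We maintain a graph $H$ of links of $A$, initially without edges. If $U$ and $V$ cannot be separated in $H$ by at most $k$ vertices, no such split exists.

Otherwise, take such a separator $S$. Let $L$ be the component of $U$ in $H-S$, and let $R=A\setminus(L\cup S)$. Run complete tests given $S$ for all pairs between $L$ and $R$. If all report independence, then $(L,S,R)$ is a split by faithfulness. Otherwise Lemma 11 gives a link between $L$ and $R$. This link is new, so we add it to $H$ and repeat. There are at most $n^2$ rounds. □

We next find a sink. One test recognizes sinks with many parents, and another recognizes sinks with few.

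**Lemma 13.** *Suppose that the marginal on $A$ is faithful to a causal graph $D_1$ with $\tau(\underline{D_1})\le k$. In time $(B+1)^kn^{O(1)}$, one can find a variable that is a sink of some causal graph Markov equivalent to $D_1$.*

*Proof.* We apply two tests to each $Y\in A$ and return any variable that passes one of them.

**Test 1.** For all distinct $U,V\in A\setminus\{Y\}$, apply Lemma 12 to $A\setminus\{Y\}$. Accept if it returns a split $(L,S,R)$ and both $(U,Y\mid S)$ and $(V,Y\mid S)$ fail.

Every sink $Y$ with at least $k+2$ parents passes. Take a parent $U$, a fence $T$ for $(U,Y)$ of size at most $k$, and a parent $V\notin T\cup\{U\}$. By Lemma 2, $T$ separates $U$ from $V$ in the moral graph of $D_1-Y$. So some split is returned. Both statements fail because $U$ and $V$ are adjacent to $Y$.

Conversely, let $Y$ pass and suppose that it has a child $C$. There are walks from $U$ and from $V$ to $Y$ that are open given $S$. If $C\in S$, joining them through $Y\to C\leftarrow Y$ gives an open $U$–$V$ walk. If $C\in L$, the walk from $V$ extends to an open walk to $C$. The case $C\in R$ is symmetric. Each case contradicts the split, so $Y$ is a sink.

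**Test 2.** Start with $N=\emptyset$. While $(V,Y\mid N)$ fails for some $V\in A\setminus(N\cup\{Y\})$, apply Lemma 11 with $S=N$ and $R=\{Y\}$, and add the other end of the link to $N$. Reject as soon as $|N|=k+2$. If the loop ends, accept when every statement on the variables $N\cup\{Y\}$ that mentions $Y$ fails. The last step takes at most $(k+2)^2(B+1)^k$ queries.

Links of $A$ are edges of the moral graph of $D_1$. If the loop ends, $N$ also d-separates $Y$ from the rest of $A$. So $N$ is then the neighborhood of $Y$ in the moral graph.

Every sink with at most $k+1$ parents passes. Indeed, $N=\mathrm{pa}(Y)$, and two parents are joined by an open walk whenever $Y$ is in the conditioning set.

Conversely, let $Y$ pass. If some $V\in N$ were not adjacent to $Y$ in $D_1$, the set $(N\setminus\{V\})\cap\mathrm{An}(\{V,Y\})$ would contain all neighbors of $Y$ in the moral graph of $D_1[\mathrm{An}(\{V,Y\})]$. It would thus d-separate $V$ from $Y$. So $N$ consists of the parents of $Y$ and its children $C_1,\dots,C_r$, which we list in topological order.

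The parents of $C_j$ lie in $N\cup\{Y\}$ and include $Y$. If some $Z\in\mathrm{pa}(Y)\cup\{C_1,\dots,C_{j-1}\}$ were not among them, then $(Z,C_j\mid\mathrm{pa}(C_j))$ would hold, and $Y$ would not pass. Therefore
$$\mathrm{pa}(C_j)=\mathrm{pa}(Y)\cup\{Y,C_1,\dots,C_{j-1}\}.$$
Reverse $Y\to C_1,\dots,Y\to C_r$ in this order. Each arc is covered when it is reversed, and $Y$ becomes a sink.

Since $D_1$ has a sink, some variable passes. □

**Theorem 14.** *Let $B\ge2$. There is a deterministic algorithm that receives a number $k$ and a fine-grained oracle for a positive distribution faithful to an unknown causal graph $D$ with $\tau(\underline D)\le k$. In time $(B+1)^kn^{O(1)}$, it outputs a causal graph Markov equivalent to $D$.*

*Proof.* We first find an order. Apply Lemma 13, remove the returned variable, and repeat. Each marginal is faithful to a causal graph whose skeleton is an induced subgraph of $\underline D$, so the lemma remains applicable.

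The reverse of the removal order is a topological order of some $D^*$ Markov equivalent to $D$. This follows by induction. If $Y$ is a sink of $D_2$ and $D_3$ is Markov equivalent to $D_2-Y$, then attaching $Y$ to $D_3$ with the same parents reproduces the skeleton and v-structures of $D_2$.

We now construct $D^*$ along this order. Let $Y$ be the next variable, let $A$ be its predecessors, and assume that $D^*[A]$ is known. We grow a set $N\subseteq\mathrm{pa}(Y)$, starting from $\emptyset$.

For each $X\in A\setminus N$, compute a smallest set $T\subseteq A\setminus\{X\}$ that meets all $X$–$N$ paths in the moral graph of $D^*[A]$. If $|T|\le k$, run a complete test of $(X,Y\mid T)$. If $X$ is a parent of $Y$, then $|T|\le k$ by Lemma 2, and the test finds a dependence. Hence $N=\mathrm{pa}(Y)$ when no test finds one.

Suppose that some $X$ and $Y$ are dependent under an assignment $t$ of $T$. By the choice of $T$, the variable $X$ is independent of $N\setminus T$ given $T$. We extend $t$ to the variables $Z\in N\setminus T$ one at a time, keeping $X$ and $Y$ dependent. This is possible because $X$ is independent of $Z$ under the current assignment. If $X$ were also independent of $Y$ under every extension to $Z$, it would be independent of $Y$ under the current assignment.

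Now apply Lemma 11 to $A\cup\{Y\}$ with $S=N\cup T$ and $R=\{Y\}$. It returns a link between $Y$ and a variable outside $N$. Since $Y$ is a sink of $D^*[A\cup\{Y\}]$, that variable is a parent of $Y$. We add it to $N$ and repeat. This phase takes time $B^kn^{O(1)}$. □

The bound $k$ can often be dispensed with. Let $s(D)$ be the least number such that each non-adjacent pair has a d-separating set of at most that size.

**Corollary 15.** *Without any prior knowledge, a causal graph Markov equivalent to $D$ can be found in time $(B+1)^{\max\{\tau(\underline D),\,s(D)\}}n^{O(1)}$. If any two variables of $\underline D$ can be separated by deleting $\lambda$ edges, this is at most $(B+1)^{2\lambda^2}n^{O(1)}$.*

*Proof.* Run Theorem 14 for $k=0,1,2,\dots$, abandoning a run if one of its steps fails. The bounds on its loops do not depend on the promise $\tau(\underline D)\le k$.

For an output $\hat D$, compute a smallest d-separating set for each non-adjacent pair, which takes polynomial time [Tian *et al.*, 1998]. Accept if $\tau(\underline{\hat D})\le k$, all these sets have size at most $k$, and complete tests confirm them.

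Acceptance implies $\underline D\subseteq\underline{\hat D}$. So the promise held and the output is correct. Acceptance occurs at the latest when $k=\max\{\tau(\underline D),s(D)\}$. The bound $2\lambda^2$ from Section 3 holds for fences of all pairs, so by Theorem 3(a) it also bounds $s(D)$. □

Combining the three sections classifies all super-structures.

**Theorem 16.** *Fix $B\ge3$, and let $G$ be a super-structure with $\tau=\tau(G)\ge1$. Even when $G$ is known, finding the hidden skeleton requires*

- *at least $(B-1)^{\tau/3}$ expectation queries deterministically, and*
- *at least $\frac13(B/2)^{\tau/3-2}$ fine-grained queries with error probability at most $1/3$.*

*Given only $\tau$, the Markov equivalence class can be found in time $(B+1)^\tau n^{O(1)}$. Consequently, the following hold in the fine-grained model, for deterministic and for bounded-error algorithms.*

(a) *If an algorithm that knows $G$ needs at most $q$ queries, then an algorithm that knows only $\tau(G)$ needs time at most $(qn)^{O(1)}$.*

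(b) *A class of super-structures admits polynomial-time causal discovery if and only if $\tau(G)=O(\log n)$ on the class.*

(c) *Causal discovery is fixed-parameter tractable in a parameter $p$ of the super-structure if and only if $\tau(G)\le f(p(G))+O(\log n)$ for some computable $f$.*

*Proof.* Take adjacent $X,Y$ with $\tau_G(X,Y)=\tau$. Let $D$ be the graph from Theorem 3(b), and let $D'$ add the arc $X\to Y$. Both have skeletons inside $G$. By the remark after Lemma 5, the pair has order at least $\tau/3$. Theorems 8 and 9 give the lower bounds, and Theorem 14 gives the upper bound. All three bounds have the form $2^{\Theta(\tau)}$ up to polynomial factors, and $\tau$ is computable in polynomial time. Statements (a)–(c) follow. □

For finding the skeleton, (b) and (c) also hold without positivity, if assignments of probability zero are reported as independent. By Theorem 3(a), it suffices to test all subsets of one smallest fence for each ordered adjacent pair of $G$. This takes at most $2|E(G)|(B+1)^\tau$ queries.

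## 6 Concluding Remarks

For positive distributions and $B\ge3$, the fence number determines the worst-case cost of causal discovery under each super-structure up to a polynomial. It is also all that an algorithm needs to know about that super-structure.

These are results about the oracle model. Theorem 14 asks about single assignments of large conditioning sets. Such queries suit settings where data can be collected under chosen conditions, but the theorem gives no sample bound for passive observation.

Three questions remain open. We do not know whether the lower bounds of Theorem 16 have exponential analogues for binary variables, and Observation 10 shows that a proof would need more than large d-separating sets. We also do not know whether Theorem 14 survives zero probabilities. Finally, the exact exponent for a given super-structure remains to be determined.
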